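# Analysis of Sampled Snapshots in SVRG and Acceleration without Full Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduction minimises an average of $n$ smooth convex functions with condition number $\kappa$ at a cost of $n+\sqrt{n\kappa}$ gradients per digit. The known methods rely on repeated full gradients or on a table of $n$ gradients. We show that acceleration needs neither. We bound the error of a sampled snapshot by Bregman divergences rather than by its variance, and we design a method, LADDERVR, that absorbs errors of this form. It reads independent samples, ignores their indices and stores $O(\log\kappa)$ vectors. Its sample complexity is $\tilde O((n+\sqrt{n\kappa})\log(1/\epsilon))$ plus the usual statistical term, which vanishes under interpolation. The guarantee extends to infinite populations with a bounded statistical condition number, without assuming quadratic losses. We also study methods that have $S$ bits of memory and sample with replacement. At high accuracy, they can reach $\tilde O(n^2/S+\sqrt{n\kappa})$ samples per digit. Up to logarithmic factors, the first term is necessary in every dimension, and the second is necessary once the dimension is large enough.

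## Introduction

Training a convex model usually means solving

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_i f_i(x). \tag{1}$$

For a finite sum, $i$ is uniform on $\{1,\dots,n\}$. Each $f_i$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. Let $x_*$ be the minimiser, and write $F_*=F(x_*)$ and $\sigma^2=\mathbb E\|\nabla f_i(x_*)\|^2$. Given $x_0$ with $F(x_0)-F_*\le\Delta$, we seek a point whose gap is at most $\epsilon\Delta$.

SVRG (Johnson and Zhang 2013) converges linearly by computing a full gradient, the snapshot, in every epoch. The paper *Analysis of the Variance Reduction in SVRG and a New Acceleration Method* asks whether this step can be dropped. Its method, SAMPLEVR, estimates the snapshot from a growing sample, so it needs only independent draws and a few vectors.

The polylogarithmic complexity claimed for SAMPLEVR cannot hold in general. Take $f_i(x)=(x-y_i)^2/2$ with independent uniform $y_i\in\{-3,3\}$. A method that sees at most half of the data has expected gap at least $9/(4n)$. The underlying question remains: how fast can a method of this kind be?

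For ill-conditioned problems the known answers are far apart. Methods with sampled snapshots spend order $\kappa$ samples per digit, even when $\sigma=0$. Accelerated methods spend $\sqrt{n\kappa}$, but use a table or about $\sqrt{\kappa/n}$ exact snapshots per digit. This paper closes the gap up to logarithmic factors. Its contributions are the following.

- **A bound on the sampling error.** The error of a sampled snapshot is a small multiple of two Bregman divergences, at a batch size that does not depend on $\kappa$ (Theorem 1).
- **Acceleration without full gradients.** LADDERVR uses $\tilde O((n+\sqrt{n\kappa})\log(1/\epsilon))+O(\sigma^2/(\mu\epsilon\Delta))$ samples, with no table and no indices. An analogous bound holds for infinite populations (Theorems 2 and 3).
- **The complexity under bounded memory.** The costs of small memory and of ill conditioning add, whereas they multiply for existing accelerated methods. We prove a lower bound for each cost (Theorem 4).

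We first review related work and then present the framework and its error analysis. The new method follows, and after it the comparison with lower bounds. All proofs are in the support materials. The notation $\tilde O$ hides logarithms of $n$, $\kappa$, $d$ and $\log(1/\epsilon)$.

## Related work

Sampled snapshots were studied by Harikandeh et al. (2015), Frostig et al. (2015), Shah et al. (2016) and Lei and Jordan (2017). Their bounds are at least linear in $\kappa$. The rate $n+\sqrt{n\kappa}$ is attained with exact snapshots by Katyusha (Allen-Zhu 2017), and with a table by Lan and Zhou (2018). Woodworth and Srebro (2016) give lower bounds in high dimension.

With a few vectors and no snapshots, acceleration is known for least squares (Liu and Wright 2016; Jain et al. 2018). It is also known under strong growth (Vaswani, Bach, and Schmidt 2019), but the growth constant can be of order $\kappa$ even for two components. For unrestricted populations, order $\kappa$ samples are necessary (Woodworth and Srebro 2021). To our knowledge, the rate $\sqrt{n\kappa}$ was not known for general convex losses in this setting.

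The closest earlier work is that of Arjevani et al. (2020). Without using indices, they obtain $\tilde O((n^2+n\sqrt\kappa)\log(1/\epsilon))$ by recovering every snapshot exactly.

Raz and Zhan (2020) introduced bounded-memory computation from randomly drawn input coordinates. Dinur (2024) proved that parity and majority need $\tilde\Omega(n^2/S)$ draws in that model; see also Garg, Sundaresan, and Velusamy (2026). Our Lemma 2 is a variant of Dinur's bound. The new point in our lower bound is that optimisation must pay this price repeatedly.

Several ingredients of our method are borrowed. Nested reference points appear in SNVRG (Zhou, Xu, and Gu 2018), and Bregman proximal terms are classical (Chen and Teboulle 1993). The inner step follows the simplified forms of Katyusha due to Zhou, Shang, and Cheng (2018) and Li (2021). Random epoch lengths follow Lei and Jordan (2017) and Kovalev, Horváth, and Richtárik (2020). The new idea is to use randomly discarded Bregman terms to pay for the errors of nested snapshots.

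## Analysis of the sampling error in a general framework

### Framework

We use the following assumptions throughout.

**Assumption 1.** *Every $f_i$ is convex with an $L$-Lipschitz gradient, and $\sigma^2<\infty$.*

**Assumption 2.** *$F$ is $\mu$-strongly convex.*

The framework keeps anchors $a_0,\dots,a_K$ and estimates $h_k$ of $\nabla F(a_k)$. The anchor $a_0$ is the newest and serves as the SVRG snapshot. Algorithm 1 moves the lowest $J+1$ anchors to a new point $w$. With $K=0$, it produces the sampled snapshot of SAMPLEVR.

> **Algorithm 1** REFRESH$(w,J)$
>
> 1. Draw a fresh batch $\mathcal B$ of independent samples.
> 2. If $J<K$, set $h=h_{J+1}+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big(\nabla f_i(w)-\nabla f_i(a_{J+1})\big)$.
> 3. If $J=K$, set $h=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\nabla f_i(w)$.
> 4. Set $a_k=w$ and $h_k=h$ for every $k\le J$.

### The analysis of the sampling error

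Define the Bregman divergences

$$D_i(x,a)=f_i(x)-f_i(a)-\langle\nabla f_i(a),x-a\rangle\ge0,\qquad D=\mathbb E_iD_i.$$

An estimate of $\nabla F(a)-\nabla F(b)$ from $m$ samples has variance at most $2LD(a,b)/m$. Converting this variance into an objective gap costs a factor $1/\mu$. An analysis through the variance therefore asks for $m\gtrsim\kappa$.

We instead study the function

$$N(x)=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big[D_i(x,b)-D_i(x,a)\big]-\big[D(x,b)-D(x,a)\big]. \tag{2}$$

It is affine, and its gradient is exactly the error of the estimate. Call the batch **$\delta$-balanced for $(a,b)$** if

$$|N(x)|\le\delta\,[D(x,a)+D(x,b)]\qquad\text{for all }x\in\mathbb R^d. \tag{3}$$

Since (3) holds at every point, it applies to later iterates, even though they depend on the batch.

**Theorem 1.** *Fix $a,b\in\mathbb R^d$ and $\delta,\alpha\in(0,1)$. A batch of at least $\nu/\delta^2$ samples is $\delta$-balanced for $(a,b)$ with probability at least $1-\alpha$ in each of the following cases.*

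1. *$F$ is an average of $n$ functions, and $\nu=3n\ln(2n/\alpha)$.*
2. *$\rho F-f_i$ is convex for every $i$, and $\nu=11\rho\,(2d+2+\ln(2/\alpha))$.*
3. *$\rho F-f_i$ is convex and $f_i$ is quadratic for every $i$, and $\nu=3\rho\ln(2d/\alpha)$.*

The number $\rho$ is a uniform analogue of the statistical condition number of Jain et al. (2018). Cases 2 and 3 allow infinite populations.

## LADDERVR: a new accelerated reduced variance SGD

Take $\nu\ge1$ from Theorem 1. Let $K\ge1$ be the smallest integer with $4^{-K}\le\nu/(8\kappa)$, and set

$$\tau=2^{-K},\qquad p=\frac1{2\nu},\qquad \eta=\frac{2\tau p}{\mu},$$

$$\beta_k=\frac{(3/4)^k}{128},\qquad \theta=\sum_{k=0}^K\beta_k\le\frac1{32},\qquad \delta_k=\frac{\beta_k}{16},\qquad m_k=\Big\lceil\frac{\nu}{\delta_k^2}\Big\rceil .$$

> **Algorithm 2** LADDERVR
>
> **Require:** $x_0$, a number of epochs $R$, and top batch sizes $b_0,\dots,b_R\ge m_K$.
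>
> Set $z=x_0$ and call REFRESH$(x_0,K)$ with $b_0$ samples.
>
> **For** $s=1,\dots,R$:
>
> 1. Draw $M\ge1$ with $\mathbb P(M=j)=p(1-p)^{j-1}$.
> 2. Repeat $M$ times, each time with a fresh sample $i$:
>    - $x=\tau z+(1-\tau)a_0$;
>    - $\gamma=(1+\theta)\big(\nabla f_i(x)-\nabla f_i(a_0)+h_0\big)-\sum_{k=0}^K\beta_kh_k$;
>    - $z\leftarrow(z+\tau p\,x-\eta\gamma)/(1+\tau p)$.
> 3. Set $w=\tau z+(1-\tau)a_0$. Draw $J\in\{0,\dots,K\}$ with $\mathbb P(J\ge k)=2^{-k}$.
> 4. Call REFRESH$(w,J)$, with $m_J$ samples if $J<K$ and $b_s$ samples if $J=K$.
>
> **Return** $a_0$.

The formula for $\gamma$ adds the terms $\beta_kD(x,a_k)$ to the objective. Such a term costs nothing when it is created, because its anchor is the current point. While it is present, it dominates the neighbouring sampling errors by (3). When it is discarded, the value released pays, on average, for replacing those errors. The sampling errors therefore do not build up under momentum.

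Call a level-$J$ batch *good* if it is $\delta_J$-balanced for $(w,a_{J+1})$. Here $a_{K+1}:=x_*$, a convention used only in the analysis.

**Theorem 2.** *Let $\mathcal E$ be the event that all $R+1$ batches are good. Then $\mathbb P(\mathcal E)\ge1-(R+1)\alpha$. With $\lambda=1-\tau/4$, the output satisfies*

$$\mathbb E\big[(F(a_0)-F_*)\mathbf 1_{\mathcal E}\big]\le4\kappa\Delta\lambda^R+\frac{128\sigma^2}{\mu}\Big(\frac{\lambda^R}{b_0}+\tau\sum_{s=1}^R\frac{\lambda^{R-s}}{b_s}\Big).$$

*If the top estimate is instead computed by a procedure that returns $\nabla F(w)$ with probability at least $1-\alpha$, the same statement holds without the term in $\sigma^2$. A top batch is then called good when the procedure succeeds.*

**Theorem 3.** *Let $\epsilon\in(0,1/2)$. There are choices of $R$, of the $b_s$, and of $\alpha$ with $1/\alpha=O(\sqrt\kappa\log(\kappa/\epsilon))$, for which LADDERVR reaches gap $\epsilon\Delta$ with probability at least $9/10$. Its expected number of samples is*

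$$O\Big(\big(\nu+\sqrt{\nu\kappa}\big)\log\frac\kappa\epsilon+\frac{\sigma^2}{\mu\epsilon\Delta}\Big).$$

*It evaluates at most two gradients per sample and stores $O(\log(2+\kappa/\nu))$ vectors.*

For a finite sum, $\nu=\tilde O(n)$. When the components share a minimiser, LADDERVR thus has the accelerated linear rate and never computes a full gradient.

For infinite populations, the cost per digit is $\tilde O(\rho d+\sqrt{\rho d\kappa})$ for general convex losses and $\tilde O(\rho+\sqrt{\rho\kappa})$ for quadratics. Some dependence on $\rho$ is unavoidable, since all the information may lie in a sample of probability $1/\rho$.

## Performance evaluation

### Settings

The evaluation is theoretical. Table 1 compares guarantees for finite sums with $\kappa\ge n$, up to the logarithms hidden by $\tilde O$.

**Table 1.** Resources needed to reach gap $\epsilon\Delta$.

| Method | Full passes | Stored vectors | Samples |
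|---|---|---|---|
| SGD | none | $O(1)$ | $\kappa\log\frac1\epsilon+\frac{\sigma^2}{\mu\epsilon\Delta}$ |
| Katyusha | $\sqrt{\kappa/n}\,\log\frac1\epsilon$ | $O(1)$ | $\sqrt{n\kappa}\,\log\frac1\epsilon$ |
| Lan and Zhou | one | $O(n)$ | $\sqrt{n\kappa}\,\log\frac1\epsilon$ |
| Arjevani et al. | none | $O(n)$ | $(n^2+n\sqrt\kappa)\log\frac1\epsilon$ |
| LADDERVR | none | $O(\log\kappa)$ | $\sqrt{n\kappa}\,\log\frac1\epsilon+\frac{\sigma^2}{\mu\epsilon\Delta}$ |

At high accuracy the statistical term dominates. Removing it calls for exact top estimates, whose price depends on the available memory.

An **$S$-bit method** keeps a state in $\{0,1\}^S$. In each step it receives an independent uniform index $i$. It may query the value and gradient of $f_i$ at two adaptively chosen points, and it then moves to a new state. Its rules may be random, may depend on the step, and may use unlimited computation. Its output is determined by the last state, and its cost is the number of steps.

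Consider finite sums that satisfy Assumptions 1 and 2, $F(0)-F_*\le\Delta$ and $\sigma^2\le2n\mu\Delta$. The last condition only serves to bound bit lengths. Let $T_*$ be the least cost at which an $S$-bit method reaches gap $\epsilon\Delta$ with probability at least $2/3$ on every such sum.

### Bounded memory

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Suppose that $n\ge C$, $\kappa\ge3$, $\epsilon\le(n\kappa)^{-20}$ and $Cd\log\kappa\,\log(1/\epsilon)\le S\le cn$. Then*

$$c\,\frac{n^2}{S\log n}\log\frac1\epsilon\ \le\ T_*\ \le\ C\Big(\frac{n^2\log(n\kappa)}{S}+\sqrt{n\kappa\log(n\kappa)}\Big)\log\frac1\epsilon .$$

*If also $\kappa\ge n$ and $d\ge(\kappa/n)\ln^2(1/\epsilon)$, then $T_*\ge c\sqrt{n\kappa}\,\log(1/\epsilon)$.*

Hence, up to logarithms of $n\kappa$,

$$T_*\asymp\Big(\frac{n^2}{S}+\sqrt{n\kappa}\Big)\log\frac1\epsilon$$

whenever $\kappa\le n^3/S^2$ or the dimension condition holds.

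For comparison, suppose that a Katyusha-type method collects each snapshot with $S$ bits, at cost $\tilde O(n^2/S)$. After its epoch length is tuned, its guarantee is $\tilde O(n^2/S+n\sqrt{\kappa/S})$ per digit. LADDERVR improves the second term by a factor $\sqrt{n/S}$, because it needs only $O(1)$ top estimates per digit.

## Conclusion

For convex losses, acceleration survives the replacement of every snapshot by a sample. Exact gradients are useful only for removing the noise at the optimum, and a constant number per digit suffices. Three questions remain open: whether the logarithmic gaps can be closed, whether the factor $d$ in case 2 of Theorem 1 can be avoided, and what $T_*$ is for very ill-conditioned problems in low dimension. Our numerical constants are not optimised.

## References

*Analysis of the Variance Reduction in SVRG and a New Acceleration Method.* Manuscript.

Allen-Zhu, Z. 2017. Katyusha: the first direct acceleration of stochastic gradient methods. In STOC.

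Arjevani, Y.; Daniely, A.; Jegelka, S.; and Lin, H. 2020. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

Chen, G., and Teboulle, M. 1993. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM Journal on Optimization 3.

Chewi, S.; de Dios Pont, J.; Li, J.; Lu, C.; and Narayanan, S. 2023. Query lower bounds for log-concave sampling. In FOCS.

Dinur, I. 2024. Time-space lower bounds for bounded-error computation in the random-query model. In SODA. ECCC TR23-084.

Frostig, R.; Ge, R.; Kakade, S.; and Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. In COLT.

Garg, S.; Sundaresan, J.; and Velusamy, S. 2026. XOR-functions and beyond in the random query model. arXiv:2611.04353.

Harikandeh, R.; Ahmed, M. O.; Virani, A.; Schmidt, M.; Konečný, J.; and Sallinen, S. 2015. Stop wasting my gradients: practical SVRG. In NIPS.

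Jain, P.; Kakade, S.; Kidambi, R.; Netrapalli, P.; and Sidford, A. 2018. Accelerating stochastic gradient descent for least squares regression. In COLT.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In NIPS.

Kovalev, D.; Horváth, S.; and Richtárik, P. 2020. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In ALT.

Lan, G., and Zhou, Y. 2018. An optimal randomized incremental gradient method. Mathematical Programming 171.

Lei, L., and Jordan, M. I. 2017. Less than a single pass: stochastically controlled stochastic gradient. In AISTATS.

Li, Z. 2021. ANITA: an optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333.

Liu, J., and Wright, S. J. 2016. An accelerated randomized Kaczmarz algorithm. Mathematics of Computation 85.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization.* Kluwer.

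Raz, R., and Zhan, W. 2020. The random-query model and the memory-bounded coupon collector. In ITCS.

Shah, V.; Asteris, M.; Kyrillidis, A.; and Sanghavi, S. 2016. Trading-off variance and complexity in stochastic gradient descent. arXiv:1603.06861.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12.

Vaswani, S.; Bach, F.; and Schmidt, M. 2019. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In AISTATS.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In NIPS.

Woodworth, B., and Srebro, N. 2021. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. In NeurIPS.

Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. In NeurIPS.

Zhou, K.; Shang, F.; and Cheng, J. 2018. A simple stochastic variance reduced algorithm with fast convergence rates. In ICML.

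## Support materials

### Proof of Theorem 1

Let $m$ be the batch size.

**Case 1.** Suppose that index $i$ occurs $(1+\xi_i)m/n$ times. By Chernoff's bound, $\max_i|\xi_i|\le\delta$ except with probability $2ne^{-\delta^2m/(3n)}\le\alpha$. We have

$$N(x)=\frac1n\sum_i\xi_i\,[D_i(x,b)-D_i(x,a)],$$

so (3) follows from $D_i\ge0$.

**Case 2.** Convexity of $\rho F-f_i$ gives $D_i\le\rho D$. Write $D_i(x,b)-D_i(x,a)=\langle A_i,(x,1)\rangle$ with $A_i\in\mathbb R^{d+1}$. Define the seminorm

$$\|u\|_A=\max\Big\{\mathbb E|\langle A_i,u\rangle|,\ \rho^{-1}\sup_i|\langle A_i,u\rangle|\Big\}.$$

Then $\|(x,1)\|_A\le D(x,a)+D(x,b)$.

If $\|u\|_A\le1$, the variable $\langle A_i,u\rangle$ is bounded by $\rho$ and has second moment at most $\rho$. By Bernstein's inequality, its batch mean deviates from its expectation by more than $\delta/2$ with probability at most $2e^{-m\delta^2/(11\rho)}$.

This deviation is linear in $u$ and vanishes on the null space of the seminorm. Modulo that space, the unit ball has a $\frac12$-net of at most $5^{d+1}\le e^{2d+2}$ points. With probability at least $1-\alpha$, the deviation is at most $\delta/2$ on the net, and hence at most $\delta$ on the ball. This gives (3).

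**Case 3.** The matrices $(\nabla^2F)^{-1/2}\nabla^2f_i(\nabla^2F)^{-1/2}$ have mean $I$ and spectrum in $[0,\rho]$. The matrix Chernoff bound (Tropp 2012) places the spectrum of their batch mean in $[1-\delta,1+\delta]$, except with probability $2de^{-\delta^2m/(3\rho)}\le\alpha$. The batch mean of $D_i$ then differs from $D$ by at most $\delta D$ everywhere, which gives (3). ∎

### Proof of Theorem 2

Normalise $F_*=0$, so that $D(x,a_{K+1})=F(x)$. Sums over $k$ run from $0$ to $K$.

**The model function.** Consider the start of an epoch, and suppose that all batches so far were good.

Let $N_k$ be the function (2) for the batch that currently links $a_k$ to $a_{k+1}$. Thus REFRESH$(w,J)$ creates a new $N_J$, sets $N_k=0$ for $k<J$, and leaves the others unchanged. Let $e$ be the mean of $\nabla f_i(x_*)$ over the current top batch. For an exact top estimate, put $N_K=0$ and $e=0$. By induction,

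$$h_k=\nabla F(a_k)+e+\sum_{j\ge k}\nabla N_j .$$

Set $c_k=1+\sum_{j>k}\beta_j\le2$, and define

$$G(x)=F(x)+\langle e,x-x_*\rangle+\frac{16\|e\|^2}\mu+\sum_k\big[\beta_kD(x,a_k)+c_kN_k(x)\big].$$

Substituting the expression for $h_k$ into $\gamma$ gives $\mathbb E_i\gamma=\nabla G(x)$. Moreover, $G-(1+\theta)F$ is affine.

Goodness of the batches gives

$$c_k|N_k(x)|\le\frac{\beta_k}8\big[D(x,a_k)+D(x,a_{k+1})\big]. \tag{4}$$

Strong convexity and Young's inequality give, for every vector $v$,

$$|\langle v,x-x_*\rangle|\le\frac{F(x)}{32}+\frac{16\|v\|^2}{\mu}. \tag{5}$$

Since $\beta_{k-1}=\frac43\beta_k$, summing (4) yields

$$\sum_kc_k|N_k(x)|\le\frac13\sum_k\beta_kD(x,a_k)+\frac{F(x)}{1024}.$$

Consequently,

$$G(x)\ge\frac{F(x)}2+\frac23\sum_k\beta_kD(x,a_k), \tag{6}$$

$$G(x_*)\le2\sum_k\beta_kD(x_*,a_k)+\frac{16\|e\|^2}\mu . \tag{7}$$

**The inner loop.** A superscript $+$ marks values at the end of the epoch. Expectations are conditional on its start.

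**Lemma 1.** *The inner loop satisfies*

$$\mathbb E\Big[G(w)+\frac{(1+\tau)\mu}4\|z^+-x_*\|^2+\frac\tau4D(x_*,w)\Big]\le(1-\tau)G(a_0)+\tau G(x_*)+\frac\mu4\|z-x_*\|^2 .$$

*Proof.* The function $G$ is $L'$-smooth with $L'=(1+\theta)L$, and its Bregman divergence is $D_G=(1+\theta)D$. The parameters satisfy $\tau\le\frac12$ and $\tau\eta L'\le2\tau^2\kappa/\nu\le\frac14$. The standard inequality $\|\nabla f_i(x)-\nabla f_i(a_0)\|^2\le2LD_i(a_0,x)$ gives

$$\mathbb E\|\gamma-\nabla G(x)\|^2\le2L'D_G(a_0,x).$$

Consider one step from $z$ to $z'$. Put $y=\tau z'+(1-\tau)a_0$, so that $y-x=\tau(z'-z)$. Smoothness gives

$$\begin{aligned}G(y)\le{}&(1-\tau)\big[G(a_0)-D_G(a_0,x)\big]+\tau\big[G(x_*)-D_G(x_*,x)\big]\\&+\tau\langle\nabla G(x),z'-x_*\rangle+\tfrac12L'\tau^2\|z'-z\|^2 .\end{aligned}$$

The point $z'$ minimises $\langle\gamma,\cdot\rangle+\frac\mu4\|\cdot-x\|^2+\frac1{2\eta}\|\cdot-z\|^2$. Therefore

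$$\langle\gamma,z'-x_*\rangle\le\frac\mu4\|x-x_*\|^2+\frac{\|z-x_*\|^2-(1+\tau p)\|z'-x_*\|^2-\|z'-z\|^2}{2\eta}.$$

Unbiasedness and Young's inequality give

$$\mathbb E\langle\nabla G(x)-\gamma,z'-x_*\rangle=\mathbb E\langle\nabla G(x)-\gamma,z'-z\rangle\le2\eta L'D_G(a_0,x)+\frac{\mathbb E\|z'-z\|^2}{4\eta}.$$

Combine the last three displays. The total coefficients of $D_G(a_0,x)$ and $\mathbb E\|z'-z\|^2$ are nonpositive. Also $\frac\mu4\|x-x_*\|^2\le\frac12D(x_*,x)$ and $\frac{\tau}{2\eta}=\frac\mu{4p}$. Hence

$$\begin{aligned}\mathbb EG(y)+\frac\tau2D(x_*,x)\le{}&(1-\tau)G(a_0)+\tau G(x_*)\\&+\frac\mu{4p}\Big[\|z-x_*\|^2-(1+\tau p)\,\mathbb E\|z'-x_*\|^2\Big].\end{aligned}\tag{8}$$

Imagine the loop running forever, independently of $M$. Let step $j$ have query point $x_j$ and results $z_j,y_j$. Then $x_{j+1}=y_j$, $w=y_M$ and $z^+=z_M$. The numbers $r_j=\mathbb E\|z_j-x_*\|^2$ are bounded, by (8) and because $G$ is bounded below.

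Average (8) over $j\ge1$ with weights $\pi_j=p(1-p)^{j-1}$. We have

$$\sum_j\pi_j(r_{j-1}-r_j)=p\big(r_0-\mathbb E\|z^+-x_*\|^2\big),$$

$$\sum_j\pi_j\,\mathbb ED(x_*,x_j)\ge(1-p)\,\mathbb ED(x_*,w).$$

Since $p\le\frac12$, the lemma follows. ∎

**The refresh.** Define the potential

$$\Phi=G(a_0)+\frac{(1+\tau)\mu}4\|z-x_*\|^2+4\tau\sum_k2^k\beta_kD(x_*,a_k)+\frac{32\|e\|^2}\mu .$$

By (6), $F(a_0)\le2\Phi$.

The refresh removes the terms of $G$ with $k\le J$, and the new Bregman terms vanish at $w$. If the new batch is good, then $c_JN_J^+(w)\le\frac18\beta_JD(w,a_{J+1})$. Apply (4) to the removed terms. When $J=K$, also apply (5) to $e$ and $e^+$. For a good batch we obtain $\Phi^+\le U$, where

$$\begin{aligned}U={}&G(w)+\sum_{k\le J}\beta_k\Big[-\frac23D(w,a_k)+\frac14D(w,a_{k+1})\Big]\\&+\mathbf 1_{J=K}\Big[\frac{F(w)}{16}+\frac{64\|e^+\|^2}\mu\Big]+\mathbf 1_{J<K}\frac{32\|e\|^2}\mu\\&+\frac{(1+\tau)\mu}4\|z^+-x_*\|^2+4\tau\sum_k2^k\beta_kD(x_*,a_k^+).\end{aligned}$$

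By (6), $U\ge0$ whether or not the new batch is good. Hence $\mathbb E[\Phi^+\mathbf 1_{\rm good}]\le\mathbb EU$.

Now average over $J$ and the batch. The first sum in $U$ telescopes, because

$$\tfrac14\,2^{-k}\beta_k=\tfrac23\,2^{-(k+1)}\beta_{k+1}.$$

Its mean is therefore at most $\tau\beta_KF(w)/4$. Anchor $k$ moves to $w$ with probability $2^{-k}$, and $4\tau\theta\le\tau/8$. Given $J=K$, we have $\mathbb E\|e^+\|^2=\sigma^2/b_s$. Thus

$$\mathbb EU\le\mathbb E\Big[X+Y+\frac\tau8F(w)\Big]+\frac{64\tau\sigma^2}{\mu b_s},$$

where

$$X=G(w)+\frac{(1+\tau)\mu}4\|z^+-x_*\|^2+\frac\tau8D(x_*,w),$$

$$Y=4\tau\sum_k(2^k-1)\beta_kD(x_*,a_k)+\frac{32(1-\tau)\|e\|^2}\mu .$$

Lemma 1 and (7) give

$$\begin{aligned}\mathbb EX+Y\le{}&(1-\tau)G(a_0)+\frac\mu4\|z-x_*\|^2\\&+4\tau\sum_k\big(2^k-\tfrac12\big)\beta_kD(x_*,a_k)+\frac{(32-16\tau)\|e\|^2}\mu\\ \le{}&(1-\tau/2)\,\Phi .\end{aligned}\tag{9}$$

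The last step compares the terms one by one, using $2^{-k}\ge\tau$ and $G(a_0)\ge0$. Since $F(w)\le2X$ by (6), and $Y\ge0$, we conclude that

$$\mathbb E[\Phi^+\mathbf 1_{\rm good}]\le\Big(1+\frac\tau4\Big)\Big(1-\frac\tau2\Big)\Phi+\frac{64\tau\sigma^2}{\mu b_s}\le\lambda\Phi+\frac{64\tau\sigma^2}{\mu b_s}. \tag{10}$$

**The initial state.** All anchors start at $x_0$, and $D(x_*,x_0)\le\kappa\Delta$. If the first batch is good, (4) and (5) give

$$\Phi\le2\kappa\Delta+64\|e\|^2/\mu .$$

Multiply (10) by the indicator that all earlier batches were good, and iterate. Together with $F(a_0)\le2\Phi$, this proves the stated bound.

Each batch is fresh, so Theorem 1 applies to it conditionally on the past. A union bound gives $\mathbb P(\mathcal E)\ge1-(R+1)\alpha$. With exact top estimates, $e=0$ throughout, and the term in $\sigma^2$ disappears. ∎

### Proof of Theorem 3

Take $R=\lceil(4/\tau)\ln(160\kappa/\epsilon)\rceil$. For every $\nu\ge1$ we have $1/\tau\le6\sqrt\kappa$. We may therefore fix $\alpha$ of the stated order in advance, so that $(R+1)\alpha\le1/20$.

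Set

$$b_s=m_K+\big\lceil B(1-\tau/8)^{R-s}\big\rceil,\qquad B=\frac{46080\,\sigma^2}{\mu\epsilon\Delta}.$$

Since $\lambda\le(1-\tau/8)^2$, the bracket in Theorem 2 is at most $9/B$ when $\sigma>0$. Each of the two terms in that theorem is then at most $\epsilon\Delta/40$. By Markov's inequality, the total failure probability is at most $1/20+1/20$.

We have $m_k=O(\nu(16/9)^k)$, so $\sum_k2^{-k}m_k=O(\nu)$ and $m_K=O(\nu/\tau)$. An inner loop uses $2\nu$ samples on average. The parts of the top batches that involve $B$ contribute at most $9B$ in expectation. The expected total is therefore $O(\nu R+B)$. Finally, $2^K=1/\tau=O(1+\sqrt{\kappa/\nu})$, which gives both the sample bound and the memory bound. ∎

### Proof of Theorem 4: the upper bound

**Exact top estimates.** We use the block coupon collector (cf. Raz and Zhan 2020). Split the indices into groups of at most $S/2$. For each group in turn, read $\lceil n\ln(n/\alpha)\rceil$ samples and keep one mark for each index of the group. Add $\nabla f_i(w)$ to a running sum when an index $i$ of the group first appears. Except with probability $\alpha$, this yields $\nabla F(w)$ from $O((n^2/S)\ln(n/\alpha))$ samples.

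Run LADDERVR with these estimates for $R=O(\tau^{-1}\log(1/\epsilon))$ epochs. Since $\log(1/\epsilon)\le S\le n$, we may take $\ln(n/\alpha)=O(\log(n\kappa))$. The expected number of top estimates is $1+\tau R$, so the expected cost has the claimed order. It remains to bound the precision.

**Rounding.** Scale so that $\mu=\Delta=1$. Write "poly" for a quantity bounded by a fixed power of $1/\epsilon$; this includes $n,d,\kappa,\nu$ and $R$. Store all vectors on a grid. Round $z$ after each step, and $w$ before each refresh, without bias and by a distance of at most $r$. Form the sums on a grid fine enough that each new $h$ is within $r$ of its defining formula. There are three effects.

1. Rounding $z$ adds $\mathrm{poly}\cdot r^2$ to (8), by unbiasedness and smoothness.

2. Rounding $w$ to $w'$ adds at most $Lr^2$ to the mean of $G$. Also,
$$D(x_*,w')=D(x_*,w)+D(w,w')+\langle\nabla F(w)-\nabla F(w'),x_*-w\rangle\le2D(x_*,w)+\kappa Lr^2 .$$
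So Lemma 1 holds for $w'$ with $\tau/8$ in place of $\tau/4$, up to $\mathrm{poly}\cdot r^2$. This is all that (9) uses.

3. The errors in the $h_k$ give $\gamma$ a bias $v$. It is fixed during the epoch, and $\|v\|\le2(K+1)r$. Apply Lemma 1 to $G+\langle v,\cdot-x_*\rangle$. By Young's inequality, the extra terms are at most
$$\frac\tau{64}\big(F(a_0)+F(w')\big)+\frac{64\|v\|^2}\tau\le\frac\tau{32}(\Phi+X)+\mathrm{poly}\cdot r^2 .$$

Hence (10) becomes

$$\mathbb E[\Phi^+\mathbf 1_{\rm good}]\le(1-\tau/8)\Phi+\mathrm{poly}\cdot r^2 .$$

A suitable $r=1/\mathrm{poly}$, together with suitable constants in $R$ and $\alpha$, gives success probability at least $9/10$.

**Bit lengths.** Up to the first bad batch, the means of $\Phi$ and $X$ are poly. So is

$$\mathbb E\sum_{j\le M}\|z_j-x_*\|^2=\frac1p\,\mathbb E\|z^+-x_*\|^2 .$$

By Markov's inequality, all anchors and iterates up to that time have poly norm, except with probability $1/100$. The same then holds for the $h_k$ and the running sums, because $\|\nabla f_i(x)\|\le\sqrt n\,\sigma+L\|x-x_*\|$.

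Each of the $O(\log\kappa)$ vectors therefore takes $O(d\log(1/\epsilon))$ bits, and together with the counters they fit in $S/2$ bits. Stop the method if it overflows or if its cost exceeds ten times the bound on its mean. The success probability remains above $2/3$. ∎

### Proof of Theorem 4: the memory lower bound

We first show that locating a single mean is expensive. We then nest many means so that they must be found in order.

**Lemma 2.** *There is a constant $c_1>0$ such that the following holds for large $n$, $\log_2n\le S\le c_1n$ and $t=\lfloor c_1n^2/S\rfloor$. Let $y_1,\dots,y_n$ be independent and uniform on $[-1,1]$, with mean $\bar y$. A machine with $S$ bits first sees $(i_0,y_{i_0})$ for a fixed $i_0$. It then sees $t$ pairs $(i,y_i)$ with independent uniform indices. It makes at most two real guesses at each step. The probability that some guess is within $n^{-4}$ of $\bar y$ is at most $1/8$.*

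*Proof.* Supply the stream in $Q=\lceil4(t+n)/n\rceil$ blocks, whose lengths are independent Poisson variables of mean $n\ln2$. Samples after the $t$-th are ignored. By Chebyshev's inequality, fewer than $t$ samples arrive with probability $O(1/n)$. Let $\chi_{ij}$ indicate that index $i$ occurs in block $j$. These are independent fair bits.

Fix $y$. Let $V_j$ record three things after block $j$: the state, the number of samples used, and whether some guess has succeeded. The $V_j$ form a Markov chain, and each has at most $4S$ bits. Independence of the $\chi_{ij}$ gives, in nats,

$$\sum_iI(\chi_{ij};V_j\mid V_{j-1})\le3S .$$

Let $P$ be the law of the chain, and let $P^i$ be its law when index $i$ is removed from every block. The density of $P^i$ with respect to $P$, up to block $j$, is the martingale

$$Z_j=\prod_{l\le j}\zeta_{il},\qquad \zeta_{il}=2\,\mathbb P(\chi_{il}=0\mid V_{l-1},V_l).$$

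Put $\omega_i=\sum_l\mathbb E(\zeta_{il}-1)^2$. Pinsker's inequality gives $\sum_i\omega_i\le6QS\le54c_1n$.

Stop $Z$ when it first leaves $[\frac12,\frac32]$, and call the final value $Z'$. Orthogonality of the increments gives $\mathbb E(Z'-1)^2\le\frac94\omega_i$. Thus

$$\mathrm{TV}(P,P^i)=\mathbb E(1-Z_Q)_+\le2\,\mathbb E|Z'-1|\le3\sqrt{\omega_i}.$$

For small $c_1$, the average of this bound over $i\ne i_0$ is at most $1/16$, for every $y$.

When an index $i\ne i_0$ is removed, the guesses are independent of $y_i$. Given the other values, $\bar y$ is uniform on an interval of length $2/n$. Each of the at most $n^2$ guesses then succeeds with probability at most $n^{-3}$. Averaging over $y$ and $i$ bounds the original success probability by $1/16+O(1/n)\le1/8$. ∎

**The instance.** By scaling, take $\mu=\frac12$ and $\Delta=1$. It suffices to treat $d=1$, because a fixed quadratic can be added in the other coordinates.

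Fix a smooth function $\psi$ supported in $(-1,1)$, with $\psi(u)=u$ on $[-\frac12,\frac12]$. Fix $c_0\in(0,\frac14]$ with $c_0|\psi''|\le\frac12$. Let $H=\lfloor\ln(1/\epsilon)/(11\ln n)\rfloor\ge1$. For $s\le H$, draw independent $y_{si}$ uniformly from $[-1,1]$, and let $\bar y_s$ be their mean over $i$.

Starting from $r_1=1$ and $u_0=0$, define

$$r_{s+1}=c_0n^{-4}r_s,\qquad u_s=u_{s-1}+c_0r_s\bar y_s,\qquad I_s=(u_{s-1}-r_s,\ u_{s-1}+r_s),$$

$$f_i(x)=\frac{x^2}2-\sum_{s=1}^Hc_0r_s^2\,y_{si}\,\psi\Big(\frac{x-u_{s-1}}{r_s}\Big).$$

The interval $I_{s+1}$ lies in the middle half of $I_s$, where the $s$-th term is affine. At any point, at most one term of the sum therefore has a nonzero second derivative, and $f_i''\in[\frac12,\frac32]$. Moreover,

$$F'(u_H)=u_H-\sum_sc_0r_s\bar y_s=0,$$

so $x_*=u_H$. Since $|x_*|\le\frac12$ and $|f_i'(x_*)|\le1$, the instance belongs to the class.

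Outside $I_{H+1}$ the gap is at least $r_{H+1}^2/4\ge n^{-10H}/4>\epsilon$. A successful output must therefore lie in $I_{H+1}$.

**Progress through the levels.** Consider a method of cost $T$, and count its output as a query at step $T+1$. Let $t_s$ be the first step with a query in $I_s$. Call level $s$ *fast* if $t_{s+1}$ is finite and $t_{s+1}\le t_s+t$, with $t$ as in Lemma 2.

Condition on the data of the earlier levels and on the run up to the first query in $I_s$, before that query is answered. No answer so far depends on level $s$, so its data are still independent and uniform.

Until a query enters $I_{s+1}$, all answers agree with those for the sum truncated at level $s$. In that sum, $f_i$ depends on level $s$ only through $y_{si}$. A query $x$ lies in $I_{s+1}$ exactly when $(x-u_{s-1})/(c_0r_s)$ is within $n^{-4}$ of $\bar y_s$. By Lemma 2, level $s$ is fast with probability at most $1/8$.

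If $T\le Ht/2$, success requires at least $H/2$ fast levels. By Markov's inequality, this has probability at most $1/4$. Hence $T_*>Ht/2$, which is the claimed bound. ∎

### Proof of Theorem 4: the conditioning lower bound

This part combines the chain of Nesterov (2004) with a standard rotation argument, in the spirit of Chewi et al. (2023). We include it to make the required dimension explicit.

**The instance.** Take $\mu=1$, and set

$$\kappa'=1+\frac{\kappa-1}n\ge\frac32,\qquad q=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad \ell=\Big\lfloor\frac{\sqrt{\kappa'}\ln(1/\epsilon)}{44}\Big\rfloor,\qquad m=20\ell .$$

Since $\ln(1/q)\le11/\sqrt{\kappa'}$, we have $q^{2\ell}\ge\sqrt\epsilon$. The dimension condition gives $\ell m\le d$, so we may work in $\mathbb R^\ell\otimes\mathbb R^m$.

Let $A_0=I+\frac{\kappa'-1}4\Gamma$, where $\Gamma$ is tridiagonal with diagonal $(2,\dots,2,2-q)$ and off-diagonal entries $-1$. The spectrum of $A_0$ lies in $[1,\kappa']$. The vector $v=(q,q^2,\dots,q^\ell)$ satisfies $A_0v=\frac{\kappa'-1}4\mathbf e_1$.

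Fix a unit vector $u\in\mathbb R^m$. Put $A=A_0\otimes I$ and $b=A(v\otimes u)$. For a uniformly random orthogonal matrix $O$, let

$$F(x)=\tfrac12\langle Ox,AOx\rangle-\langle b,Ox\rangle .$$

Take $f_i(x)=\frac12\|x\|^2$ for $i\ge2$, and $f_1=nF-\sum_{i\ge2}f_i$. All components are convex and $\kappa$-smooth. The initial gap is $\Delta=(\kappa'-1)q/8\le\kappa/8$, and $\sigma^2=(n-1)\|x_*\|^2\le2n\Delta$.

**What the queries reveal.** Only queries to $f_1$ are informative. If $T\le n(\ell-2)/20$, there are at most $\ell-2$ of them, except with probability $1/10$.

Reveal $O^{\mathsf T}b$, and generate $O$ only as it is needed. Suppose that $O$ is known on a subspace $V$. The component of a new query orthogonal to $V$ is sent to a uniformly random direction orthogonal to $OV$. Generate this direction by projecting a fresh standard Gaussian vector. To answer the query $x$, extend $O^{-1}$ to $AOx$ by a uniformly random direction in the same way. Treat the output $\hat x$ as one more query. At most $\ell-1$ independent Gaussian vectors $g_1,\dots,g_{\ell-1}$ are used for the queries.

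Let $\varphi_1,\dots,\varphi_\ell$ be orthonormal eigenvectors of $A_0$. Let $W_j\subset\mathbb R^m$ be spanned by the $\varphi_j$-components of $g_1,\dots,g_{\ell-1}$. The space $\mathcal W=\bigoplus_j\varphi_j\otimes W_j$ contains these Gaussian vectors and is invariant under $A$. Since $A_0$ is tridiagonal, induction over the queries gives

$$O\hat x\in\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{\ell-1})\otimes u+\mathcal W .$$

**The remaining error.** The squared projection of $u$ on $W_j$ has a beta distribution with mean at most $1/20$ and variance at most $2\ell/m^2$. By Chebyshev's inequality, all $\ell$ squared projections are at most $\frac12$, except with probability $1/40$. On that event, every $v'\in\mathbb R^\ell$ satisfies

$$\mathrm{dist}(v'\otimes u,\mathcal W)^2=\sum_j\langle v',\varphi_j\rangle^2\,\mathrm{dist}(u,W_j)^2\ge\tfrac12\|v'\|^2 .$$

We have $Ox_*=v\otimes u$, and the last coordinate of $v$ is $q^\ell$. Hence $\|\hat x-x_*\|^2\ge q^{2\ell}/2$, and the gap is at least $\sqrt\epsilon/4>\epsilon\Delta$.

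The method therefore succeeds with probability at most $1/10+1/40$. It follows that

$$T_*>\frac{n(\ell-2)}{20}\ge c\sqrt{n\kappa}\,\log\frac1\epsilon .\qquad∎$$
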